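# Worst-case iteration counts of alternating minimization for unlabeled sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled sensing asks for a $d\times m$ signal from $n$ linear measurements whose rows have been permuted. Abbasi, Aeron and Tasissa bounded the initialization error of an alternating minimization (AltMin) algorithm for this problem and left its rate of convergence open. We show that, for a general measurement matrix, an accurate initialization does not imply fast convergence.

For $m=1$, $d\ge2$ and blocks of size at most $r$, with $12\le r\le n/2d$, the worst-case number of iterations is $(\Theta(nr/d))^{d-1}$. Without block constraints it is $\Theta(n^{2d-2})$ for fixed $d$. For $d=m=2$ and no block constraints, it is at least $n^{\Omega(\log n)}$.

These counts are for AltMin run to a fixed point, and the upper bounds assume that ties are broken by row index. The lower-bound instances are noiseless, have at most four shuffled rows and have arbitrarily small relative initialization error. Their measurement matrices are well conditioned, but they are constructed and not Gaussian.

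## 1 Introduction

The exact unlabeled sensing problem is to recover $\mathbf X^*\in\mathbb R^{d\times m}$ from $\mathbf B\in\mathbb R^{n\times d}$ and
$$\mathbf Y=\mathbf P^*\mathbf B\mathbf X^*,$$
where $\mathbf P^*$ is an unknown permutation matrix. Abbasi, Aeron and Tasissa [1] study two models. A $k$-sparse permutation moves $k$ rows. An $r$-local permutation is block diagonal, with $s$ known blocks. In both cases they minimize
$$F(\mathbf P,\mathbf X)=\|\mathbf Y-\mathbf P\mathbf B\mathbf X\|_F^2$$
by alternating linear assignment and least squares.

Their theorems bound the error of the starting point, and one of them [1, Theorem 4.2] allows any fixed $\mathbf B$. Their conclusion asks for the rate of convergence. It is natural to hope that a small initial error, a well-conditioned $\mathbf B$ and few shuffles together give a fast rate. We show that they do not, even on instances where AltMin eventually returns the correct answer.

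### 1.1 Contributions and outline

All counts refer to AltMin run to a fixed point.

1. For one view, $d\ge2$ and $12\le r\le n/2d$, a single transposition can force $(nr/384d)^{d-1}$ iterations from either initialization of [1] (Theorem 4.1). This is $2^{\Omega(n)}$ for $r=12$ and $n=64d$.
2. With ties broken by row index, no single-view instance with $d\geq 2$ needs more than $(28nr/d)^{d-1}$ iterations (Theorem 4.2). The first bound is therefore sharp up to the constant in the base.
3. For $d=m=2$, two transpositions can force the $k$-sparse algorithm to take $n^{\Omega(\log n)}$ iterations (Theorem 4.4). The same holds for the $r$-local algorithm with $d=3$, $m=2$ and two blocks.
4. For fixed $d$ and $m$, with the same tie rule, the $k$-sparse algorithm has a polynomial worst-case iteration count if and only if $\min(d,m)=1$ (Corollary 4.6).

**Outline.** Section 2 reviews earlier work and Section 3 recalls the algorithms. Section 4 states the theorems and constructs the two counters behind them. Section 5 concludes. The appendices turn the counters into exact sensing instances.

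### 1.2 Notation

We write $e_\ell$ for a standard basis vector and $\mathbf B^\dagger$ for the pseudoinverse. The matrix $\mathbf B$ always has full column rank. The relative initialization error is $\|\mathbf X^{(0)}-\mathbf X^*\|_F/\|\mathbf X^*\|_F$. An *assignment* $\pi$ gives row $i$ of $\mathbf B$ the true response of row $\pi(i)$, so the identity assignment is the correct one.

## 2 Related Work

### 2.1 Theory and algorithms

Uniqueness in unlabeled sensing was studied in [3]. Minimizing $F$ is NP-hard [4], but this gives no iteration bound for a method that may stop at a wrong answer. Versions of AltMin appear in [2, 5, 6]. We know of no earlier worst-case lower bound on its iteration count.

### 2.2 Lower bounds for alternating methods

The closest results concern the iterative closest point method, which uses nearest neighbours and translations in place of permutations and linear maps. For two sets of $n$ points in fixed dimension $d$, it takes $O(n^{2d})$ iterations [7] and can take $\Omega(n^{d+1})$ [8]. Exponential lower bounds are known for symmetric threshold networks [9], for $k$-means [10] and for time-series averaging [11].

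Our single-view counter borrows from [8, 9] the idea of repeatedly resetting a smaller slow instance. The new feature is that $2q$ rows encode $q^2$ steps per dimension, which gives the exact exponent.

### 2.3 Parametric optimization

Parametric shortest paths can have $n^{\Omega(\log n)}$ breakpoints [12, 13], even in planar graphs [14]. Our two-view counter uses the main idea of those papers: a subproblem is repeated at an offset that records a new digit. Many breakpoints alone do not make AltMin slow, since it may skip them or stop at one. We add a carry mechanism that makes each least-squares step select the next path, and then realize the paths by an exact instance in the plane.

For planar rotations, the analogous assignment polygon has at most $n(n-1)$ vertices [15]. The same paper conjectures that the full polytope $\operatorname{conv}\{\mathbf B^\top\mathbf P^\top\mathbf Y\}_{\mathbf P}$ can have superpolynomially many vertices when $d=m=2$. This follows as a by-product of Theorem 4.4.

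### 2.4 Technical background

We use two standard facts. First, for $m=1$ the assignment step matches the fitted values to the responses in sorted order.

Second, for $M\ge D\ge1$, the number of sign vectors in $\{-,0,+\}^M$ taken by $M$ affine functions on $\mathbb R^D$ is at most
$$\sum_{i=0}^D2^i\binom Mi\le(2eM/D)^D.\tag{1}$$
Indeed, the maximum number satisfies $f(M,D)\le f(M-1,D)+2f(M-1,D-1)$.

## 3 Algorithm

Both algorithms of [1] iterate
$$\mathbf P^{(t)}\in\arg\min_{\mathbf P}F(\mathbf P,\mathbf X^{(t)}),\qquad \mathbf X^{(t+1)}=\mathbf B^\dagger\mathbf P^{(t)\top}\mathbf Y.$$

**Algorithm 1 ($r$-local)** minimizes over block-diagonal permutations. It starts at the collapsed initialization $\mathbf X^{(0)}=\widetilde{\mathbf B}^\dagger\widetilde{\mathbf Y}$, where the rows of $\widetilde{\mathbf B}$ and $\widetilde{\mathbf Y}$ are the block sums of $\mathbf B$ and $\mathbf Y$.

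**Algorithm 2 ($k$-sparse)** minimizes over all permutations and starts at $\mathbf X^{(0)}=\mathbf B^\dagger\mathbf Y$.

The *iteration count* $T$ is the least $t$ with $\mathbf X^{(t+1)}=\mathbf X^{(t)}$. Least squares has a unique solution, so the objective strictly decreases before time $T$.

The implementation in [1] stops when the relative decrease is small. On our instances, any rule that stops before the stated lower bound returns a wrong permutation.

## 4 Iteration analysis

### 4.1 Analysis for a single view

The first theorem uses a transposition inside one block. This permutation is both $2$-sparse and $r$-local, so one instance serves both algorithms.

**Theorem 4.1.** *Let $m=1$, $d\ge2$, $r\ge12$, $n\ge2rd$ and $\eta>0$. There is an exact instance with blocks of size at most $r$ such that:*

1. *$\mathbf P^*$ is a transposition, and $\mathbf B$ has condition number at most $1+\eta$.*
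2. *Both initializations have relative error at most $\eta$.*
3. *Both algorithms end at $(\mathbf P^*,\mathbf X^*)$, but $\mathbf P^{(t)}\ne\mathbf P^*$ for all $t<(nr/384d)^{d-1}$. In particular, $T\ge(nr/384d)^{d-1}$.*

*The same conclusions hold if consecutive blocks are merged, and hence for every number of blocks $s<d$.*

In this instance $\widetilde{\mathbf B}$ has rank one. Some rank deficiency is necessary, since otherwise the collapsed initialization is exact.

**Theorem 4.2.** *Let $m=1$ and $n\ge d\ge2$, and let all blocks have size at most $r$, where $r\ge2$. For Algorithm 2, take $r=n$. If ties in sorting are broken by row index, then $T\le(28nr/d)^{d-1}$ from every starting point.*

*Proof.* Let $\mathbf b_i$ be the rows of $\mathbf B$ and put $D=d-1$. The next iterate is determined by the signs of $(\mathbf b_i-\mathbf b_j)\mathbf x$, for $i,j$ in a common block. There are at most $nr/2$ such forms. The iterates at times $1,\dots,T$ are distinct, so those at times $0,\dots,T-1$ have distinct sign vectors.

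Every nonzero $\mathbf x$ has a positive multiple on one of the $2d$ hyperplanes $x_\ell=\pm1$. By (1),
$$T\le1+2d(enr/D)^D\le5^D(2enr/d)^D.\qquad\square$$

Taking $r=\lfloor n/2d\rfloor$ in Theorem 4.1 shows that the worst case for Algorithm 2 is $\Theta(n^{2d-2})$ for fixed $d$.

The strategy for Theorem 4.1 is to build a slow iteration out of sorting steps, which the next lemma does. Appendix A embeds it in an exact instance.

**Lemma 4.3.** *Let $D,g\ge1$, let $q$ be a positive multiple of $3$, and put $N=gq^2$. There are $gD$ groups of $2q$ affine functions $f_i(\zeta)=\varphi_i+\langle\alpha_i,\zeta\rangle$ on $\mathbb R^D$, a vector $b$, and points $\zeta_0=0,\zeta_1,\dots,\zeta_{K+1}$ with $K\ge(N/3)^D$, such that:*

1. *For $t\le K$, the values $f_i(\zeta_t)$ are distinct within each group. Their increasing ranks $\varrho_i\in\{1,\dots,2q\}$ satisfy $\sum_i\varrho_i\alpha_i=\zeta_{t+1}+b$.*
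2. *For $t<K$, the last coordinate of $\zeta_t$ is smaller than that of $\zeta_K$.*

*Proof.* **The counter.** A state is a vector $c\in\{0,\dots,N\}^D$. Congruences are modulo $3$. Level $\ell$ is *held* if $c_{\ell'}\equiv2$ for some $\ell'>\ell$. The successor $c^+$ is defined by the first applicable rule:

- If level $\ell$ is held, then $c_\ell^+=0$.
- If $c_\ell=N$, or if $\ell\ge2$, $c_\ell\equiv0$ and $c_{\ell-1}<N$, then $c_\ell^+=c_\ell$.
- Otherwise, $c_\ell^+=c_\ell+1$.

Start from $c=0$. Every state reached has the property
$$\ell\ge2,\quad c_\ell\equiv1\quad\Longrightarrow\quad c_{\ell-1}=N.\tag{2}$$
Indeed, $c_\ell^+\equiv1$ requires that level $\ell$ is not held, $c_\ell\equiv0$ and $c_{\ell-1}=N$. Then level $\ell-1$ is not held either, and it stays at $N$.

Let $K_\ell$ be the first time at which $c_\ell=N$. Then $K_1=N$. Level $\ell$ waits $K_{\ell-1}$ steps and then advances three times, after which all lower levels are zero again. Hence $K_\ell=(N/3)(K_{\ell-1}+3)$, and $K:=K_D\ge(N/3)^D$.

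**Threshold form.** Let $\Lambda$ be large. Asymptotic notation here refers to $\Lambda\to\infty$. Define $3$-periodic vectors $V_\ell(j)$ by $V_1=0$ and, for $\ell\ge2$,
$$V_\ell(0)=0,\qquad V_\ell(1)=e_{\ell-1},\qquad V_\ell(2)=-2N\sum_{\ell'<\ell}\Lambda^{\ell'}e_{\ell'}.$$
Put
$$u_{\ell,j}=\Lambda^\ell e_\ell+V_\ell(j+1)-V_\ell(j),\qquad \zeta(c)=\sum_\ell\sum_{0\le j<c_\ell}u_{\ell,j}=\sum_\ell\big(\Lambda^\ell c_\ell e_\ell+V_\ell(c_\ell)\big).$$
Call $(\ell,j)$ *conditional* if $\ell\ge2$ and $j\equiv0$. Set
$$\theta_{\ell,j}=\begin{cases}\Lambda^{2\ell}j+\Lambda^{\ell-1}(N-\frac12)&\text{if }(\ell,j)\text{ is conditional},\\ \Lambda^{2\ell}(j-\frac12)&\text{otherwise.}\end{cases}$$
We claim that, in every state reached and for $0\le j<N$,
$$\langle u_{\ell,j},\zeta(c)\rangle-\theta_{\ell,j}\ \text{ is positive if }j<c_\ell^+\text{ and negative otherwise.}\tag{3}$$

Coordinate $\ell'$ of $\zeta(c)$ is $O(\Lambda^{\ell'})$. Therefore
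$$\langle V_\ell(j+1)-V_\ell(j),\zeta(c)\rangle=o(\Lambda^{2\ell}).\tag{4}$$
If level $\ell$ is held, then $\zeta(c)_\ell\le1-N\Lambda^\ell$, and the expression in (3) is negative.

Otherwise $\zeta(c)_\ell-\Lambda^\ell c_\ell\in\{0,1\}$. The expression then equals $\Lambda^{2\ell}(c_\ell-j+o(1))$ for conditional indices, and $\Lambda^{2\ell}(c_\ell-j+\frac12+o(1))$ for the others. This settles every case except a conditional index $j=c_\ell<N$.

In that case (2) gives $\zeta(c)_\ell=\Lambda^\ell c_\ell$, and also $\zeta(c)_{\ell-1}=\Lambda^{\ell-1}c_{\ell-1}$. The expression is exactly $\Lambda^{\ell-1}(c_{\ell-1}-N+\frac12)$. This proves (3).

**Sorting form.** For each level $\ell$ and each $0\le\gamma<g$, form a group from the functions
$$\text{moving: }\ \langle u_{\ell,i},\zeta\rangle-\theta_{\ell,i}\quad(0\le i<q),\qquad\text{constant: }\ \Lambda^{2\ell}(q^2\gamma+qi')\quad(0\le i'<q).$$
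Since $3\mid q$, moving function $i$ minus constant function $i'$ is the expression in (3) for $j=q^2\gamma+qi'+i$. Each $j\in\{0,\dots,N-1\}$ occurs exactly once.

By (4), the moving functions strictly decrease with $i$ in every state. So moving function $i$ has rank $q-i$ plus the number of constant functions below it. By (3),
$$\sum_i\varrho_i\alpha_i=b+\sum_\ell\sum_{j<c_\ell^+}u_{\ell,j}=b+\zeta(c^+)$$
for a fixed vector $b$. Let $\zeta_t$ be $\zeta(c)$ at time $t$. Its last coordinate is $\Lambda^Dc_D$, which gives the second assertion. $\square$

### 4.2 Analysis for two views

The preceding counter needs a new feature for every level. With two views, an unbounded number of levels fits into two features.

**Theorem 4.4.** *For all sufficiently large $n$ and every $\eta>0$, there is an exact instance with $d=m=2$ such that:*

1. *$\mathbf B$ has orthonormal columns, $\mathbf P^*$ consists of two transpositions, and the solution $(\mathbf P^*,\mathbf X^*)$ is unique.*
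2. *Algorithm 2 has relative initialization error at most $\eta$.*
3. *Algorithm 2 ends at $(\mathbf P^*,\mathbf X^*)$, but $\mathbf P^{(t)}\ne\mathbf P^*$ for all $t<2^{L^2}$, where $L=\lfloor\frac15\log_2n\rfloor$. In particular, $T\ge n^{\Omega(\log n)}$.*

*Assertions 2 and 3 also hold for Algorithm 1 on an exact instance with $n+1$ rows, $d=3$, $m=2$, $s=2$ and condition number at most $1+\eta$.*

The proof makes the assignment step choose a lattice path. A *walk* is a sequence $z=(z_0,\dots,z_M)$ with increments $\pm1$ and $z_0=z_M=0$. We consider scores $\lambda A(z)+W(z)$ of the form
$$A(z)=\alpha_0+\sum_{\tau=1}^M\alpha_\tau(z_\tau-z_{\tau-1}),\qquad W(z)=\sum_{\tau=0}^Mw_\tau(z_\tau),\tag{5}$$
where the $w_\tau$ are arbitrary functions. The least-squares step will replace $\lambda$ by the value of $A$ at the best walk. The next lemma makes this iteration slow, and Appendix B supplies the geometry.

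**Lemma 4.5.** *For $L,q\ge1$, put $K=2((q+1)^L-1)$. There are functions (5) with $M\le2(L+1)2^Lq$, and numbers $0=\lambda_0<\dots<\lambda_K\le1$, with the following property. For each $t\le K$, the score $\lambda_tA+W$ has a unique maximizing walk $z^t$, and $A(z^t)=\lambda_{\min(t+1,K)}$.*

*Proof.* Put $\delta_\ell=\delta^{3^\ell}$ for $1\le\ell\le L$. Asymptotic notation refers to $\delta\to0$, with $L$ and $q$ fixed.

**Reading digits.** A *reader* of depth $J\le L$ has weights $\omega_\ell\in[\frac1{4L},1]$ and thresholds $\theta_{\ell,1}<\dots<\theta_{\ell,q}$ in $[-1,1]$, for each $\ell\le J$. For $\lambda\in[0,1]$, its digits are defined recursively by
$$\rho_\ell=\#\{i:\theta_{\ell,i}<R_\ell\},\qquad R_\ell=\lambda-\sum_{\ell'<\ell}\delta_{\ell'}\rho_{\ell'}.$$
Call $\lambda$ *readable* if $|R_\ell-\theta_{\ell,i}|\ge\delta_\ell/8$ for all $\ell<J$ and all $i$, and $R_J$ equals no threshold of level $J$.

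The reader has stages $g=1,\dots,2^J-1$. Stage $g$ has level $\ell$ if $2^{\ell-1}$ is the largest power of two dividing $g$. Thus there are $2^{J-\ell}$ stages of level $\ell$.

Each stage holds $q$ bits $b_{g,i}$, with sum $x_g$. For an offset $h_0\in[0,2(L+1)2^Lq]$, put
$$h_g=h_0+x_1+\dots+x_g,\qquad S_g=\tfrac12(h_g^2-h_{g-1}^2)=x_g(h_{g-1}+x_g/2).$$
The reader's score is the sum, over all stages $g$, of
$$\omega_\ell2^{\ell-J}\delta_\ell\Big[\sum_{i=1}^qb_{g,i}(\lambda-\theta_{\ell,i})-\sum_{\ell'<\ell}\delta_{\ell'}\big(S_{g+2^{\ell'-1}}-S_{g-2^{\ell'-1}}\big)\Big],\tag{6}$$
where $\ell$ is the level of $g$.

We claim that, for readable $\lambda$, the unique maximizer has $b_{g,i}=\mathbf 1[i\le\rho_\ell]$ at every stage of level $\ell$. We also claim that the maximum does not depend on $h_0$.

Suppose that all stages of level below $\ell$ have these bits. Let $g$ have level at most $\ell$, and let $\ell'$ be below the level of $g$. The two stages $g\pm2^{\ell'-1}$ have level $\ell'$. All stages strictly between them, except $g$, have lower level. Hence
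$$S_{g+2^{\ell'-1}}-S_{g-2^{\ell'-1}}=\rho_{\ell'}x_g+\text{const},\tag{7}$$
where the constant depends neither on $h_0$ nor on the remaining bits.

By (7), the terms (6) of level below $\ell$ are constant. Those of level $\ell$ sum to
$$\text{const}+\omega_\ell2^{\ell-J}\delta_\ell\sum_{g,i}b_{g,i}(R_\ell-\theta_{\ell,i}).$$
If $\ell<J$, a wrong bit at this level loses $\Omega(\delta_\ell^2)$, while all higher levels together contribute only $O(\delta_{\ell+1})=O(\delta_\ell^3)$. If $\ell=J$, a wrong bit loses a positive amount and there are no higher levels.

Induction on $\ell$ proves the first claim, and (7) proves the second. At the maximizer, the coefficient of $\lambda$ is $\sum_\ell\omega_\ell\delta_\ell\rho_\ell$.

**Combining readers.** Define two kinds of thresholds:
$$\text{ordinary: }(i-\tfrac12)\delta_\ell,\qquad\text{carry: }(i-1)\delta_\ell+q\sum_{\ell'>\ell}\delta_{\ell'}-\delta_L/8.$$
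For each $J\le L$, take a reader of depth $J$. Give it ordinary thresholds and weight $1/4L$ at levels below $J$, and carry thresholds and weight $3/4$ at level $J$. Add one reader of depth $L$ with ordinary thresholds and weights $\ell/4L$.

Write $\rho_\ell$ for the ordinary digits, and $\rho'_\ell$ for the last digit of the carry reader of depth $\ell$. If $\lambda$ is readable by all these readers, their coefficients of $\lambda$ sum to
$$\psi(\lambda)=\sum_{\ell=1}^L\delta_\ell\big(\tfrac14\rho_\ell+\tfrac34\rho_\ell'\big).$$

**Counting.** For $\rho\in\{0,\dots,q\}^L$, let $a(\rho)=\sum_\ell\delta_\ell\rho_\ell$. At $\lambda=a(\rho)$ the ordinary digits are $\rho$, with margins $(\frac12-o(1))\delta_\ell$. No carry threshold is hit. We have $\rho'_\ell=\rho_\ell+1$ if $\rho_\ell<q$ and all later digits equal $q$, and $\rho'_\ell=\rho_\ell$ otherwise.

Thus $a(q,\dots,q)$ is fixed by $\psi$. For any other $\rho$, let $j$ be the last index with $\rho_j<q$, and let $\rho^+$ be the lexicographic successor of $\rho$. Then
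$$\psi(a(\rho))=a(\rho)+\tfrac34\delta_j=a(\rho^+)-(\tfrac14-o(1))\delta_j=:\lambda'.$$
At $\lambda'$ there are three cases:

- For $\ell<j$, we have $0\le R_\ell-\rho_\ell\delta_\ell\le q\sum_{\ell'>\ell}\delta_{\ell'}-\delta_j/4$. Both digits equal $\rho_\ell$.
- For $\ell=j$, we have $R_j=(\rho_j+\frac34+o(1))\delta_j$. Both digits equal $\rho_j+1$.
- For $\ell>j$, we have $R_\ell=-(\frac14-o(1))\delta_j$. This is below every threshold, so both digits are zero.

So $\lambda'$ is readable and $\psi(\lambda')=a(\rho^+)$. The orbit of $0$ therefore increases for exactly $K$ steps.

**Writing the score on walks.** Concatenate the readers, recording a one as an up-step and a zero as a down-step. Then concatenate them again with the two kinds of step exchanged, and halve the total score.

In the first half, let $h$ count all up-steps so far. In the second half, let it count all down-steps so far. Each bit is an affine function of one increment, and each $h_g$ equals some $(\tau\pm z_\tau)/2$. The score thus has the form (5).

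Each reader's maximum is independent of its offset, so the total is maximized exactly when every reader is. The second half of this maximizer consists of the negatives of the increments in the first half. It therefore ends at zero and is a walk. Its value of $A$ is $\psi(\lambda)$. $\square$

**Corollary 4.6.** *Fix $d$ and $m$, and break sorting ties by row index. The worst-case iteration count of Algorithm 2 is polynomial in $n$ if and only if $\min(d,m)=1$.*

*Proof.* For $m=1$ and $d\ge2$, use Theorem 4.2. For $d=1$, the assignment is determined by the order of the inner products of $\mathbf X$ with the rows of $\mathbf Y$. The same sign-vector argument gives $T=O(n^{2m-2})$.

For $d,m\ge2$, start from Theorem 4.4 and append zero response columns. For each extra feature, append a row that uses only that feature, with a response far from all other responses and fitted values. These rows are always fitted exactly and assigned correctly, so the original iteration is unchanged. $\square$

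**Remark.** Multiplying the columns of $\mathbf X^*$ by independent random signs changes no assignment in Theorems 4.1 and 4.4. The columns then become independent, centered and sub-Gaussian. The lower bounds for Algorithm 1 thus hold under the hypotheses of [1, Theorem 4.2].

## 5 Conclusion

For a general measurement matrix, the initialization bounds of [1] cannot be extended to a guarantee of fast convergence. We determined the single-view worst case up to the constant in the base, for $12\le r\le n/2d$. We also showed that two features and two views already rule out a polynomial bound.

We have no matching upper bound for two views. Our instances use widely separated scales, and their small relative error comes from a large signal component that is estimated accurately. They give no lower bound for Gaussian $\mathbf B$.

## Appendix A. Proof of Theorem 4.1

The counter runs near a point $\xi_0$ away from the true solution. A pair of wrongly assigned rows, the *switch*, keeps it there. When the counter finishes, the switch is corrected and the remaining errors disappear.

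Put $D=d-1$, $q=3\lfloor r/12\rfloor$ and $g=\lfloor n/(8qD)\rfloor$. Then $4q\le r$ and $gq^2\ge nr/128d$, so Lemma 4.3 gives $K\ge(nr/384d)^{d-1}$. With the data of that lemma fixed, we choose $\varepsilon$ small, then $H_0$ large, then $H$ large.

**Reduction to groups.** Each row has a slope $a_i\in\mathbb R^D$ and a base response $\bar y_i$, and the rows are divided into groups. For an assignment $\pi$ that preserves the groups, define
$$\xi(\pi)=\sum_ia_i(\bar y_{\pi(i)}-\bar y_i).$$
The *position* of row $i$ at $\xi$ is $\bar y_i+\langle a_i,\xi\rangle$.

Subtracting the group mean from the slopes changes neither $\xi(\pi)$ nor the order of positions within a group. We may therefore compute with uncentered slopes. Let $\mathbf A$ be the matrix of centered slopes. We will arrange that $\mathbf A^\top\mathbf A=\mathbf I$.

For a row in group $j\ge1$, put $y_i=\bar y_i+jH$. With $\xi_0=-\varepsilon^{-2}e_D$, define
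$$\mathbf B=\big[\mathbf A,\ (\mathbf y+\mathbf A\xi_0)/\|\mathbf y\|\big],\qquad \mathbf x^*=(-\xi_0,\|\mathbf y\|).$$
Then $\mathbf B\mathbf x^*=\mathbf y$. The vector $\mathbf A^\top\mathbf y$ does not depend on $H$, while $\|\mathbf y\|=\Theta(H)$. Hence $\mathbf B^\top\mathbf B\to\mathbf I$ as $H\to\infty$.

Write $\mathbf y_\pi$ for the assigned responses. The number $\mathbf y^\top(\mathbf y_\pi-\mathbf y)=-\frac12\|\mathbf y_\pi-\mathbf y\|^2$ is also independent of $H$. By the normal equations, the least-squares fit to $\mathbf y_\pi$ is
$$\mathbf A\big(\xi(\pi)+O(H^{-2})\big)+\big(1+O(H^{-2})\big)\mathbf y.\tag{8}$$
For large $H$, the next assignment therefore preserves the groups. Within each group it sorts the rows by their positions at $\xi(\pi)$, up to the order of ties.

**Counter groups.** Each group of Lemma 4.3 becomes a group of $4q$ rows:

- There are $2q$ *active* rows, with $a_i=\varepsilon\alpha_i-\sqrt\varepsilon\,e_D$ and $\bar y_i=\varepsilon(\varphi_i-\langle\alpha_i,\xi_0\rangle)$.
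- There are $2q$ *filler* rows, with slope zero and base responses $\frac12\varepsilon^{-3/2}+j/\varepsilon$, for $1\le j\le2q$.

The active base responses are $O(1/\varepsilon)$, so they lie below those of the fillers. At $\xi_0+\zeta_t$, however, active row $i$ has position
$$\varepsilon f_i(\zeta_t)+\varepsilon^{-3/2}-\sqrt\varepsilon\,(\zeta_t)_D,$$
which lies above all the fillers. It therefore receives the base response $\frac12\varepsilon^{-3/2}+\varrho_i/\varepsilon$. By Lemma 4.3, the total contribution of the counter groups to the next value of $\xi$ is
$$\zeta_{t+1}+\beta,\tag{9}$$
where $\beta=O(1/\varepsilon)$ does not depend on $t$.

**Pairs.** A *pair* $(\sigma,w)$, with $w>0$, is a group of two rows with slopes $\pm\sigma/2$ and base responses $\mp w/2$. It is swapped when $\langle\sigma,\xi\rangle>w$, and it then contributes $w\sigma$ to the next $\xi$. Its contribution to $\mathbf A^\top\mathbf A$ is $\sigma\sigma^\top/2$.

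Choose $\mu$ strictly between $\max_{t<K}(\zeta_t)_D$ and $(\zeta_K)_D$. The switch is the pair with
$$w^2=\langle\xi_0-\beta,\xi_0\rangle-\mu\varepsilon^{-2},\qquad\sigma=(\xi_0-\beta)/w.$$
As $\varepsilon\to0$, we have $w\sim\varepsilon^{-2}$ and $\|\sigma\|\to1$. Moreover,
$$w\big(\langle\sigma,\xi_0+\zeta_t\rangle-w\big)=\varepsilon^{-2}\big(\mu-(\zeta_t)_D\big)+O(1/\varepsilon).$$
So the switch is swapped for $t<K$ and is not swapped for $t=K$.

Add the *starter* pair $(\xi_0/H_0,H_0)$. The groups so far contribute a matrix of norm $\frac12+o(1)$ to $\mathbf A^\top\mathbf A$. We can therefore add $D$ pairs $(\sigma_j,H_0)$, with $\|\sigma_j\|\le\sqrt2$, so that $\mathbf A^\top\mathbf A=\mathbf I$. For large $H_0$, no assignment step below swaps these pairs or the starter.

We have used $4qgD+2D+4\le n$ rows. The remaining rows are singleton groups with slope zero. The blocks are the groups, or any unions of consecutive groups.

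**Initialization.** Let $\mathbf P^*$ swap the starter. This assignment has $\xi=\xi_0$, so Algorithm 2 starts from (8) with that value.

Every block sum of $\mathbf A$ vanishes, and every block sum of $\mathbf y$ is positive. The collapsed initialization is therefore $(0,\|\mathbf y\|)$, with fitted values $\mathbf y+\mathbf A\xi_0$.

Both initial errors stay bounded as $H\to\infty$, so both relative errors tend to zero.

**The trajectory.** For $t<K$, the counter groups contribute (9) and the switch contributes $\xi_0-\beta$. Thus iterate $t$ corresponds to $\xi_0+\zeta_t$ for every $t\le K$. At each of these times the optimal assignment is unique and wrong.

At time $K$ the switch is corrected, so the next value is $\xi=\zeta_{K+1}+\beta=O(1/\varepsilon)$. At this point the switch stays correct, and the active rows lie below the fillers. Up to a common shift, the active positions differ by $O(1)$ from the base responses
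$$\bar y_i=\varepsilon\varphi_i+(\alpha_i)_D/\varepsilon.$$
Only rows with the same $(\alpha_i)_D$ can be misordered, and their responses differ by $O(\varepsilon)$. The common slope $-\sqrt\varepsilon\,e_D$ cancels in $\xi(\pi)$, so the next value of $\xi$ is $O(\varepsilon^2)$.

The active positions now differ from the base responses by a common shift plus $O(\varepsilon^3)$. The $\varphi_i=f_i(\zeta_0)$ are distinct within each group, so the gaps between responses are $\Omega(\varepsilon)$. The next assignment is correct, and the next iterate is $\mathbf x^*$.

No earlier iterate up to time $K$ is a fixed point, since uniqueness of its assignment would then keep the algorithm there. Hence $T\ge K$. $\square$

## Appendix B. Proof of Theorem 4.4

We first represent walks by matchings between two planar lattices. These lattices then become two clusters of true responses, which AltMin exchanges. A mirror image of the construction keeps every iterate diagonal, so that a single number determines the next assignment.

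Apply Lemma 4.5 with $q=2^L-1$. Then $K\ge2^{L^2}$, and $4(M+1)^2+9\le n$ for large $n$. We choose $\varepsilon$ small, and then $C$, $c$ and $H$ large, in this order.

**Walks as matchings.** Let
$$\Sigma=\{(x,\tau)\in\mathbb Z^2:0\le\tau\le M,\ |x|\le\tau,\ x\equiv\tau\ (\mathrm{mod}\ 2)\},$$
and put $U=\Sigma\setminus\{(0,M)\}$ and $V=\Sigma\setminus\{(0,0)\}$. For $v=(x,\tau)\in V$, define the perturbed point
$$\tilde v=(x+\varepsilon\alpha_\tau,\ \tau+\beta(v)),$$
where $\beta=O(\varepsilon)$ is chosen below. Adding one constant to $\alpha_1,\dots,\alpha_M$ does not change $A$, so we may assume $\sum_{v\in V}\tilde v_1=0$.

For a bijection $\mu:U\to V$, define
$$\Gamma_j(\mu)=\sum_{u\in U}u_j\,\widetilde{\mu(u)}_j\qquad(j=1,2).$$
Consider maximizing $\kappa\Gamma_1+\Gamma_2$ for $\kappa\in[\frac12,\frac23]$. Without the perturbation, this means minimizing $\sum(\kappa\,\Delta x^2+\Delta\tau^2)$ over the displacements $(\Delta x,\Delta\tau)=\mu(u)-u$.

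We have $\sum\Delta\tau=M$ and $\Delta x\equiv\Delta\tau\pmod2$. Each displacement satisfies
$$\kappa\,\Delta x^2+\Delta\tau^2\ge(\kappa+1)\Delta\tau.$$
Equality holds for $(0,0)$ and $(\pm1,1)$. For every other displacement the excess is at least $2/3$.

The unperturbed optima are therefore exactly the maps $\mu_z$ that advance along a walk $z$ and fix all other sites. For small $\varepsilon$, every perturbed optimum is still of this form. On these maps,
$$\Gamma_1(\mu_z)=\text{const}-\varepsilon A(z),\qquad\Gamma_2(\mu_z)=\text{const}-\sum_{\tau=1}^M\beta(z_\tau,\tau).\tag{10}$$

**The instance.** The rows $p_i$ of $\mathbf Y^*=\mathbf B\mathbf X^*$ are the following points. The numbers $e$ and $H'$ are specified below.

- The upper *lattice group* consists of $(C+u_1,H+u_2)$ for $u\in U$, and $(-C-\tilde v_1,H+\tilde v_2)$ for $v\in V$.
- The upper *switch* consists of $(2c,2H+e)$ and $(-2c,2H-e)$.
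- The lower lattice group and lower switch are their mirror images in the horizontal axis.
- There are four singleton groups $(c,\pm3H)$ and $(-c,\pm4H)$.
- The remaining rows are singleton groups on the vertical axis. One is $(0,H')$, and the others are $(0,5H),(0,6H),\dots$.

By symmetry, $\mathbf G=\mathbf Y^{*\top}\mathbf Y^*=\operatorname{diag}(g_1,g_2)$. Put $\mathbf B=\mathbf Y^*\mathbf G^{-1/2}$ and $\mathbf X^*=\mathbf G^{1/2}$. Then $\mathbf B$ has orthonormal columns.

An assignment $\pi$ gives the iterate $\mathbf G^{1/2}\mathbf Z$ and the fitted values $\mathbf Y^*\mathbf Z$, where
$$\mathbf Z=\mathbf G^{-1}\sum_ip_i^\top p_{\pi(i)}.$$
If $\pi$ fixes the axis points and commutes with the mirror on the other points, then $\mathbf Z$ is diagonal. When $Z_{22}>0$, the next assignment maximizes
$$\sum_i\big(-\kappa\,p_{i,1}p_{\pi(i),1}+p_{i,2}p_{\pi(i),2}\big),\qquad\kappa=-Z_{11}/Z_{22}.\tag{11}$$

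Suppose $\kappa\in[\frac12,\frac23]$. For large $H$, an optimum of (11) preserves the groups. Each switch is swapped if $\kappa>e^2/4c^2$, and is not swapped if $\kappa<e^2/4c^2$.

Within a lattice group, the first coordinate contributes $\kappa C^2+O(C)$ to a match across the two clusters. It contributes $-\kappa C^2+O(C)$ to a match inside a cluster. For large $C$, the clusters are therefore exchanged. Terms linear in $C$ or $H$ are then constant, and each direction of the exchange separately maximizes $\kappa\Gamma_1+\Gamma_2$.

If $\mu_z$ is the unique maximizer, both lattice groups use $\mu_z$ and its inverse. Let $\pi_z$ be this assignment with both switches swapped.

**The least-squares step.** Write $g_1=20c^2+E$. By (10), there is a number $E'$, independent of $z$, such that
$$4\sum_{u\in U}(C+u_1)\big(C+\widetilde{\mu_z(u)}_1\big)=E'-4\varepsilon A(z).$$
Both $E$ and $E'$ are positive for large $C$. They do not depend on $c$, $e$, $\beta$, $H$ or $H'$.

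For the assignment $\pi_z$ we obtain
$$Z_{11}=-\kappa_0+\frac{4\varepsilon}{g_1}A(z),\qquad Z_{22}=1-O(H^{-2}),\qquad\kappa_0=\frac{12c^2+E'}{20c^2+E}.\tag{12}$$
The estimate for $Z_{22}$ holds because $\sum_i(p_{i,2}-p_{\pi(i),2})^2$ does not depend on $H$. For large $c$, the number
$$\kappa(\lambda)=\kappa_0-4\varepsilon\lambda/g_1$$
is close to $3/5$ for all $\lambda\in[0,1]$.

By (5), both $A$ and $W$ are sums of functions of the individual sites $(z_\tau,\tau)$. Using (10), we can therefore choose $\beta$ so that
$$\Gamma_2(\mu_z)=\text{const}+\varepsilon\kappa_0A(z)+\frac{4\varepsilon^2}{g_1}W(z).$$
This $\beta$ is $O(\varepsilon)$ uniformly in $C$ and $c$, as required. It gives
$$\kappa(\lambda)\Gamma_1(\mu_z)+\Gamma_2(\mu_z)=\text{const}+\frac{4\varepsilon^2}{g_1}\big(\lambda A(z)+W(z)\big).\tag{13}$$
Finally, choose $e>0$ with $e^2/4c^2=\kappa\big((\lambda_{K-1}+\lambda_K)/2\big)$.

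**Initialization.** Let $\mathbf P^*$ swap $(2c,2H+e)$ with $(-2c,-2H+e)$, and also swap their mirror images. The starting matrix $\mathbf Z$ of Algorithm 2 is diagonal, with
$$Z_{11}=-\frac{12c^2-E}{g_1},\qquad Z_{22}=1-\frac{32H^2}{g_2}.$$
Put $\gamma=(E+E')/(12c^2+E')$, and take $c$ so large that $32/\gamma\ge4n^3$. The points other than $(0,H')$ contribute at most $n^3H^2$ to $g_2$. We can thus choose $H'>(n+1)H$ with $g_2=32H^2/\gamma$.

With this choice, the starting value of $\kappa$ is exactly $\kappa_0=\kappa(\lambda_0)$. The squared relative initialization error is at most $4g_1/g_2+\gamma^2$. This is below $\eta^2$ for large $c$ and $H$.

**The trajectory.** Suppose that iterate $t<K$ is diagonal with $\kappa=\kappa(\lambda_t)+O(H^{-2})$. By (13) and Lemma 4.5, its unique optimal assignment is $\pi_{z^t}$ when $H$ is large. By (12), the next iterate is diagonal with $\kappa=\kappa(\lambda_{t+1})+O(H^{-2})$. The algorithm therefore passes through $K$ distinct wrong assignments.

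At time $K$ the switches are corrected. The next $\mathbf Z$ is diagonal, with
$$Z_{11}=\frac{20c^2-E'+4\varepsilon A(z^K)}{g_1}>0,\qquad Z_{22}>0.$$
The assignment step now minimizes
$$\sum_i(p_i-p_{\pi(i)})\mathbf Z(p_i-p_{\pi(i)})^\top.$$
The points are distinct, so the identity is the unique minimizer, and the algorithm reaches $\mathbf X^*$.

Each $\pi_{z^t}$ with $t<K$ uniquely maximizes a linear function of $\mathbf B^\top\mathbf P^\top\mathbf Y$, and these assignments give different values of $Z_{11}$. They therefore give $K$ distinct vertices of the polytope in Section 2.3.

**Uniqueness of the solution.** Suppose that $\mathbf Y^*\mathbf Z$ is a row permutation of $\mathbf Y^*$. Then $\mathbf Z^\top\mathbf G\mathbf Z=\mathbf G$. Also, $\mathbf Z$ fixes the sum of the points, which is a positive multiple of $(0,1)$. These conditions force $\mathbf Z=\operatorname{diag}(\pm1,1)$. The point $(c,3H)$ excludes the minus sign. Since the points are distinct, the permutation is unique as well.

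**Algorithm 1.** Make the $n$ rows one block and give them a third feature equal to zero. Add a singleton block with row $(b,0,1)$, where $b>0$ is small enough to give the required condition number. Append a row $(\chi,0)$ to $\mathbf X^*$.

The collapsed matrix has row space spanned by $(0,1,0)$ and $(b,0,1)$. Its initialization projects each column of the signal onto this space. The first two rows of the result form the matrix
$$\operatorname{diag}\Big(\frac{b(b\sqrt{g_1}+\chi)}{1+b^2},\ \sqrt{g_2}\Big).$$
Choose $\chi$ so that the first entry equals $-\kappa_0\sqrt{g_1}$. This choice does not depend on $H$, so the relative error tends to zero as $H\to\infty$.

The large block starts with $\kappa=\kappa_0$. In every later step, the third feature fits the singleton exactly and leaves the first two rows of the iterate as before. Algorithm 1 therefore follows the trajectory above and ends at the true signal. $\square$
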